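# THE CRITICAL REFERENCE ENERGY FOR GAUSSIAN AFFINE PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine, up to an additive constant, the reference energy needed to recover a signal $x\in\mathbb C^n$ stably from $m$ intensities $|a_j^*x+b|^2$, where the $a_j$ are complex Gaussian and $2n\le m<3n$. The critical value of $|b|^2/\|x\|^2$ is $\log\log R$, where $R=m/(m-2n+1)$. Suppose that this value is exceeded by a constant depending only on the failure probability, and that $n$ is large. Then a regularized Newton method started from zero, without re-sampling, converges quadratically to any fixed signal after $O(\log n)$ convex steps, and it is Hölder stable with a dimension-free constant. If instead the energy lies between $1$ and $\log\log R-C$, no estimator approximates a Gaussian signal to within a fixed negative power of $R$ from amplitudes rounded to precision $e^{-\sqrt R}$. For $m=2n$ this holds for exact data. Thus $2n$ intensities, one per real unknown, become sufficient at reference energy $\log\log n+O(1)$.

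## 1. INTRODUCTION

In holography a known reference wave is added to an unknown field before the intensity is recorded [3]. The resulting problem, *affine phase retrieval*, is to find $x\in\mathbb C^n$ from

$$y_j=|a_j^*x+b|^2,\qquad j=1,\dots,m,$$

given the vectors $a_j\in\mathbb C^n$ and the reference $b\in\mathbb C$. Injectivity on all of $\mathbb C^n$ requires $3n$ measurements [8]. For a single typical signal, counting unknowns requires only $m\ge2n$.

The guarantees for algorithms are far from this count. For Gaussian $a_j$, Gao [7] proved that a re-sampled Newton method converges quadratically from zero when $|b|^2\ge52\|x\|^2$, using order $n\log n$ fresh measurements per step. Huang and Xu [12] proved that a reference of constant size makes the least squares loss strongly convex when $m\gtrsim n\log n$. Without a reference, truncated gradient methods work for $m\ge Cn$ [5]. At a fixed ratio $m/n$, the Bayes error and the error of message passing are known asymptotically [2, 13]. For $b=0$, Maillard, Loureiro, Krzakala and Zdeborová [13] located the statistical threshold at $m/n=2$ and, numerically, the message passing threshold at about $2.027$. These asymptotics do not describe the regime $m=2n+o(n)$.

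**1.1. Targets and Motivations.** The experiments in [7] succeed with far fewer measurements than its theorem requires. We ask how close to $2n$ a reference can bring the number of measurements, and how strong it must be to do so.

At $m=2n$ the Jacobian is square and has condition number of order $n$. Treating the quadratic terms as a perturbation therefore calls for a reference that grows like a power of $n$. The true answer is much smaller, and it is set by the darkest measurements. The $j$-th equation confines $a_j^*x+b$ to a circle of curvature $y_j^{-1/2}$, and the deciding quantity is the average of $\|x\|^2/y_j$. For $\|x\|=1$ the density of $y_j$ at zero is $e^{-|b|^2}$. After the $m-2n$ darkest measurements are removed, the average is thus of order

$$|b|^{-2}+e^{-|b|^2}\log R,\qquad R=\frac{m}{m-2n+1}.$$

We show that recovery is efficient when this number is small, and that stable recovery is impossible when its second term is large.

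**1.2. Contributions.** Let the $a_j$ be Gaussian, let $2n\le m<3n$, and let $n$ be large.

- If $|b|^2/\|x\|^2\ge\log\log R+C_\varepsilon$, Algorithm 1 recovers any fixed $x$ with probability $1-\varepsilon$. Under admissible noise of level $\sigma$, its error for $\|x\|=1$ is at most $C_\varepsilon\sqrt\sigma$ (Theorem 3.2).
- Let $x$ be Gaussian with $\mathbb E\|x\|^2=1$, and let $1\le|b|^2\le\log\log R-C$. Then noise of level $e^{-\sqrt R}$ forces an error of $cR^{-1/200}$ on every estimator, with probability $1-CR^{-1/2}$. For $m=2n$ no noise is needed (Theorem 4.2).

So the statistical and computational thresholds for stable recovery agree up to an additive constant. They equal $\log\log n+O(1)$ at $m=2n$, and $\log\log(1/t)+O(1)$ at $m=(2+t)n$ for small fixed $t$. Equivalently, a large fixed energy $\beta$ needs $2n+n\exp(-\Theta(e^\beta))$ measurements.

**Remark 1.1.** The constants are not optimized. The guarantee is not uniform over signals, and coded diffraction patterns are not treated. For $m>2n$ we claim no impossibility for exact data.

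**1.3. Notations.** Put $N=2n$ and regard $\mathbb C^n$ as a real Euclidean space. The letters $C,c$ denote positive absolute constants, and $C_\varepsilon,c_\varepsilon$ depend only on $\varepsilon$; their values may change. We write $\|\cdot\|$ for the Euclidean or operator norm, $s_{\min}$ for the least singular value, $J^+$ for the pseudoinverse and $P_V$ for the orthogonal projection onto $V$. The matrix with rows $a_j^*$ is $A$. By rotation invariance we take $b>0$. Put $u_j=a_j^*x+b$.

**Definition 1.1** (Gaussian model). The $a_j$ are independent with law $\mathcal N(0,I/2)+\mathrm i\,\mathcal N(0,I/2)$. This is assumed throughout.

**Definition 1.2** (Admissible noise). We observe amplitudes $\rho_j=|u_j|+\eta_j$. The noise is *admissible of level $\sigma$* if $\|\eta\|\le\sigma\sqrt m$, $\rho_j\ge|u_j|/2$ for all $j$, and $\eta$ is independent of $A$ given $u$. Exact data have level $0$. Rounding up to multiples of $\sigma$ has level $\sigma$.

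**1.4. Organization.** Section 2 gives the algorithm and Section 3 its convergence. Section 4 proves the lower bound, and Section 5 concludes. The appendix contains the random matrix estimates.

## 2. THE ALGORITHM

**2.1. Regularized Newton iteration.** Keep the $N$ largest amplitudes and number them $1,\dots,N$. Define $F:\mathbb C^n\to\mathbb R^N$ by

$$F_j(z)=\frac{|a_j^*z+b|^2-\rho_j^2}{2\rho_j},$$

and put $\|s\|_\rho=\sum_j\rho_j|s_j|$. At the current point $z^-$, let $\ell(z)=F(z^-)+F'(z^-)(z-z^-)$. The step at *scale* $k$ is

$$(z^+,s^+)=\operatorname*{argmin}_{z\in\mathbb C^n,\ s\in\mathbb R^N}\ k\|z\|^2+\frac Nk\|\ell(z)-s\|^2+\mu\|s\|_\rho .\tag{2.1}$$

This is a convex quadratic program. It is Bakushinskii's iteratively regularized Gauss–Newton step [1] with a weighted Huber loss. Such steps with general convex losses were studied in [11], and regularized Newton methods were applied to holographic imaging in [14]. The slack $s$ absorbs the few equations that are badly linearized.

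**2.2. The Newton Method with Decreasing Regularization.** The absolute constants $\tau,\mu$ are fixed in Section 3. The last scale $k_*=4^{i_0}$ depends only on the failure probability. Put $k_i=4^i$, and let $i_1$ be the largest integer with $k_{i_1}\le\tau N$.

**Algorithm 1**

**Input:** $A$, $b$ and the amplitudes.

1. Keep the $N$ largest amplitudes and set $z=0$.
2. For $k=k_{i_1},k_{i_1-1},\dots,k_*$, update $z$ by (2.1).
3. Repeat the Newton step $z\leftarrow z-F'(z)^{-1}F(z)$.

**Output:** $z$.

The algorithm commutes with a common rescaling of $x$ and $b$, and does not use $\|x\|$.

## 3. CONVERGENCE PROPERTY OF THE NEWTON METHOD

Each iterate depends on all of $A$, so its linearization error might align with the nearly singular directions of the Jacobian. We exclude this by building a norm from finitely many nearly Gaussian vectors, which are closed under forming a product and solving the linear system. The construction reveals a random matrix in stages, as in [4], and resembles the paracontrolled expansions of [10].

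**3.1. Two norms.** Let $\|x\|=1$, condition on $u$ and $\eta$, and restrict all vectors to the kept rows. With $\theta_j=u_j/|u_j|$, define

$$(\mathcal Ad)_j=\bar\theta_ja_j^*d,\qquad L=\operatorname{Re}\mathcal A,\qquad p=\mathcal Ax,$$

$$\xi(z)=\mathcal A(z-x)-\eta,\qquad B(\xi,\xi')_j=\operatorname{Re}(\bar\xi_j\xi'_j)/\rho_j .$$

Since $\bar\theta_j(a_j^*z+b)=\rho_j+\xi_j(z)$, we have $F=\operatorname{Re}\xi+\frac12B(\xi,\xi)$. Hence, with $\xi^-=\xi(z^-)$,

$$\ell(z)=L(z-x)-\eta+B\big(\xi^-,\ \xi(z)-\tfrac12\xi^-\big).\tag{3.1}$$

Until Theorem 3.2 we assume, for some $\Lambda\le1$, that

$$\sum_j\rho_j^{-2}\le\Lambda N,\qquad \|p\|\le2\sqrt N,\qquad \|\operatorname{Re}(\zeta p)\|_1\ge N|\zeta|/50\quad(\zeta\in\mathbb C).\tag{3.2}$$

*Subspaces.* On $H=\{h:x^*h=0\}$ we have $\mathcal Ah=Jh+\mathrm iJ\Omega h$. Here $\Omega h=-\mathrm ih$, and $J$ is an $N\times(N-2)$ matrix with independent $\mathcal N(0,1/2)$ entries. Express both in a uniformly random real orthonormal basis of $H$. Then $\Omega$ is a uniformly random orthogonal complex structure, independent of $J$. Embedding $H$ in $\mathbb R^N$, write $J=U|J|$, where $|J|=(J^\top J)^{1/2}$ and $U$ is Haar orthogonal and independent of $(|J|,\Omega)$.

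For $i_0\le i\le i_1$, let $S_i$ be spanned by the right singular vectors of the $k_i$ smallest singular values of $J$. Put $S_{i_1+1}=H$. Write $h^{(i)}$ for the component of $h$ in $S_i\ominus S_{i-1}$. Let $\Pi_i$ project onto $(JS_i^\perp)^\perp$, which has dimension $k_i+2$. Put

$$E_i=S_i+\Omega S_i,\qquad W_i=(E_{i-1}+S_i)\ominus E_{i-1}\quad(i>i_0).$$

Call the spaces $S_i$ and $W_i$, $i\le i_1$, *homes*. Define $v(w)=\Omega w$ on a home $S_i$, and $v(w)=\Omega w-P_{W_i}\Omega w$ on a home $W_i$. By Lemma 6.2, with probability $1-Ce^{-ck_*}$ we have, for all such $i$,

$$\begin{gathered}c\sqrt N\|h\|\le\|\mathcal Ah\|\le C\sqrt N\|h\|\ \text{ on }H,\\ \|Jh\|\le \frac{Ck_i}{\sqrt N}\|h\|\ \text{ on }S_i,\qquad \|Jh\|\ge \frac{ck_i}{\sqrt N}\|h\|\ \text{ on }S_i^\perp,\end{gathered}\tag{3.3}$$

$$\|\mathcal Ah^{(i)}-\mathrm iJv(P_{W_i}h^{(i)})\|\le \frac{Ck_i}{\sqrt N}\|h^{(i)}\|\qquad(i>i_0).\tag{3.4}$$

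*A set of small width.* Put $[f]=(\Lambda N)^{1/4}\big(\sum_j\rho_j^{2/3}|f_j|^{4/3}\big)^{3/4}$. Hölder's inequality gives

$$\|f\|_1\le[f]\le(\Lambda N)^{1/4}\|f\|_\rho^{1/2}\|f\|^{1/2}.\tag{3.5}$$

Let $Q=\operatorname{span}(\operatorname{Re}p,\operatorname{Im}p,\eta)$ and $\mathcal T=\{f+q:[f]\le1,\ q\in Q,\ \|q\|\le1\}$. For a standard Gaussian vector $g$, Hölder's inequality and (3.2) give $\mathbb E\sup_{f\in\mathcal T}\langle g,f\rangle\le3^{1/4}+\sqrt3\le4$. By Lemma 6.1(c) there are sets $\mathcal T_l$ of at most $2^{k_l}$ points with

$$\sum_l\sqrt{k_l}\,\operatorname{dist}(f,\mathcal T_l)\le C\qquad(f\in\mathcal T).\tag{3.6}$$

*Atoms and sources.* An *atom* $\alpha$ consists of a home, a random unit vector $w_\alpha$ in it, and indices $l_\alpha\le i_\alpha$. Its image is $t_\alpha=Jv(w_\alpha)$ and its weight is $\kappa_\alpha=\sqrt{k_{l_\alpha}k_{i_\alpha}}$. It is *usable at scale $k_\nu$* if its home is $S_\nu$, or if its home is $W_i$ with $i>\nu$ and $l_\alpha\ge\nu$. Atoms usable at a common scale have equal or orthogonal homes.

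A *source* is a vector $f\in\mathbb R^N$ with a level, a weight $\kappa$ and a size $M$. Let $\operatorname{cut}_\kappa t$ be $t$ with all entries satisfying $t_j^2>\Lambda N\rho_j^2/\kappa$ replaced by zero. For $i=i_0,\dots,i_1$ in turn, we create the following objects.

1. *Net atoms*, with indices $(i,i)$. These are the points of a $1/2$-net of the unit sphere of each of the homes $S_i$ and $W_i$. Each net has $5^{k_i}$ points, with repetitions allowed, and depends only on its home.
2. *Generated atoms.* For each source $f$ of level $l<i$, take a unit vector of the home $W_i$ parallel to $P_{W_i}(J^+f)^{(i)}$, with indices $(l,i)$.
3. *Links.* Each $f\in\mathcal T_i\cup(\mathcal T_i-\mathcal T_{i-1})$ is a source of level $i$, weight $k_i$ and size $\|f\|$.
4. *Products.* Let $\alpha,\alpha'$ be usable at a common scale, with $\max(i_\alpha,i_{\alpha'})=i$ and $\kappa_\alpha\le\kappa_{\alpha'}$. Write $w_{\alpha'}=\gamma w_\alpha+\gamma'w''$, where $w''\perp w_\alpha$ is a unit vector in the home of $\alpha'$. Put
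$$\bar t=\operatorname{cut}_{\kappa_\alpha}t_\alpha,\qquad \bar t''=\operatorname{cut}_{\kappa_{\alpha'}}Jv(w''),\qquad \bar t'=\gamma\bar t+\gamma'\bar t''.$$
Then $B(\bar t,\bar t')$ is a source of level $i$, weight $\kappa_{\alpha'}$ and size $\sqrt{\Lambda N}$.

Let $\mathcal F_i$ be generated by $U$, $|J|$ and $\Omega|_{S_i}$. By induction, sources of level $i$ are $\mathcal F_i$-measurable, and the vectors $w_\alpha,w''$ with home $W_i$ can be chosen $\mathcal F_{i-1}$-measurable.

By Lemma 6.3, with probability $1-Ce^{-ck_*}$ we have (3.3), (3.4) and the following, for all $i_0\le i\le i_1$.

**(P1)** Each truncation $\bar t=\operatorname{cut}_\kappa t$ formed above satisfies $\|t-\bar t\|^2\le C\kappa$ and $\sum_j\bar t_j^4/\rho_j^2\le C\Lambda N$.

**(P2)** Each source satisfies $\|f\|\le CM$ and $\|\Pi_if\|\le CM\sqrt{(k_i+\kappa)/N}$.

**(P3)** For all $q\in Q$ and $s\in\mathbb R^N$,
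$$\|q-s\|\le C\sqrt{N/k_i}\,\|\Pi_i(q-s)\|+C(\|q\|+[s])/\sqrt{k_i}.$$

We work on this event, with $k_*$ larger than an absolute constant. For a scale $k=k_\nu$ put $\lambda=k/\sqrt N$ and define the norms

$$X_k(\xi)=\min\Big\{\|e\|+\sum_\alpha|c_\alpha|\sqrt{\kappa_\alpha}\ :\ \xi=e+\mathrm i\sum_\alpha c_\alpha t_\alpha\Big\},$$

$$Y_k(f)=\min_{h\in H}\Big\{\sqrt k\|h\|+\sqrt{N/k}\,\|Jh-f\|+X_k(\mathcal Ah)\Big\}.$$

Here $e\in\mathbb C^N$, the $c_\alpha$ are real, and $\alpha$ runs over the atoms usable at scale $k$. The norm $X_k$ measures errors, and $Y_k$ measures the cost of correcting a residual.

**Lemma 3.1.** *For $h\in H$, $q\in Q$ and $f\in\mathbb R^N$:*

*(a) $X_k(\mathcal Ah)\le C\big(\sqrt k\|h\|+\sqrt{N/k}\,\|Jh\|\big)$;*

*(b) $X_{k/4}\le CX_k$ if $k>k_*$;*

*(c) a source of level $l\ge\nu$ with $\sqrt{kk_l}\le\kappa\le k_l$ has $Y_k$-norm at most $CM\sqrt{\kappa/k}$;*

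*(d) $Y_k(q)\le C\|q\|$ and $Y_k(f)\le C\big(\|f\|+[f]/\sqrt k\big)$.*

*Proof.* A unit vector is a combination of points of a $1/2$-net whose coefficients have absolute sum at most $2$. So (3.3) and (3.4) give

$$X_k(\mathcal AP_{S_\nu}h)\le C\sqrt k\|h\|,\qquad X_k(\mathcal Ah^{(i)})\le C\sqrt{k_i}\,\|h^{(i)}\|\quad(i>\nu).\tag{3.7}$$

For $i=i_1+1$ this follows from $X_k\le\|\cdot\|$. Since $\|h^{(i)}\|\le C\sqrt N\|Jh\|/k_i$, summation proves (a).

The only atoms usable at scale $k$ but not at scale $k/4$ have home $S_\nu$. For these, (a) and (3.3) give $X_{k/4}(\mathrm it_\alpha)\le C\sqrt k$. This proves (b).

For (c), call the source $f$ and take $h=\sum_{i>\nu}(J^+f)^{(i)}$. Then $Jh-f=-\Pi_\nu f$, and (P2) gives $\|h^{(i)}\|\le CM\sqrt{k_i+\kappa}/k_i$. So the first two terms of $Y_k$ are at most $CM\sqrt{\kappa/k}$. For $\nu<i\le l$ and for $i=i_1+1$, (3.7) gives $X_k(\mathcal Ah^{(i)})\le CM\sqrt{1+\kappa/k_i}$. For $l<i\le i_1$, we use (3.4) and the atom generated by $f$:

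$$X_k(\mathcal Ah^{(i)})\le C\Big((k_lk_i)^{1/4}+\frac{k_i}{\sqrt N}\Big)\frac M{\sqrt{k_i}} .$$

These last bounds sum to at most $CM$. Altogether $Y_k(f)\le CM(\sqrt{\kappa/k}+l-\nu)$. Since $\sqrt{\kappa/k}\ge2^{(l-\nu)/2}$, (c) follows.

For (d), let $f\in\mathcal T$ and let $f_l$ be its nearest point in $\mathcal T_l$. Write

$$f=f_\nu+\sum_{\nu<l\le i_1}(f_l-f_{l-1})+(f-f_{i_1}).$$

Apply (c) to the links, and $Y_k\le\sqrt{N/k}\,\|\cdot\|$ to the last term. By (3.6), $Y_k(f)\le C(\|f\|+k^{-1/2})$. Homogeneity gives (d). ∎

**3.2. Two crucial Lemmas.** The first lemma bounds the nonlinearity, with no loss depending on the dimension.

**Lemma 3.2.** *For all $\xi,\xi'\in\mathbb C^N$ we can write $B(\xi,\xi')=f+s$ with*

$$Y_k(f)\le\frac{C\sqrt\Lambda}{\lambda}X_k(\xi)X_k(\xi'),\qquad\|s\|_\rho\le CX_k(\xi)X_k(\xi').$$

*Proof.* By bilinearity it suffices to treat pairs of summands in the definition of $X_k$. A term $B(e,e')$ goes into $s$, because $\|B(e,e')\|_\rho\le\|e\|\|e'\|$.

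Usable atoms have weight at least $k$. So if $t$ is one of their truncations $\bar t$ or $\bar t'$, then $|t_j|/\rho_j\le2\sqrt{\Lambda N/k}$. Also $[B(\mathrm it,e)]\le C\sqrt{\Lambda N}\|e\|$, by Hölder's inequality and (P1). Lemma 3.1(d) gives

$$Y_k(B(\mathrm it,e))\le C\sqrt{\Lambda N/k}\,\|e\|=C\sqrt\Lambda\,\sqrt k\,\|e\|/\lambda .\tag{3.8}$$

By (P1), $t_\alpha=\bar t+e$ with $\|e\|\le C\sqrt{\kappa_\alpha}$. Together with (3.8), this settles the terms $B(\mathrm it_\alpha,e')$.

For two atoms with $\kappa_\alpha\le\kappa_{\alpha'}$, also write $t_{\alpha'}=\bar t'+e'$, where $\|e'\|\le C\sqrt{\kappa_{\alpha'}}$. Then

$$B(\mathrm it_\alpha,\mathrm it_{\alpha'})=B(\bar t,\bar t')+B(\bar t,e')+B(e,\bar t')+B(e,e').$$

The last term goes into $s$. By Lemma 3.1(c) and (3.8), the other three have $Y_k$-norm at most $C\sqrt{\Lambda N\kappa_{\alpha'}/k}\le C\sqrt{\Lambda\kappa_\alpha\kappa_{\alpha'}}/\lambda$. ∎

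The second lemma controls every approximate solution of the linear system.

**Lemma 3.3.** *Let $d=\zeta x+h$ with $\zeta\in\mathbb C$ and $h\in H$, and suppose $Ld=f+s$. Then*

$$\sqrt N|\zeta|+X_k(\mathcal Ad)\le CM,\qquad M:=\sqrt k\|d\|+Y_k(f)+\sqrt\Lambda\,\|s\|_\rho/\lambda .$$

*Proof.* Put $q=\operatorname{Re}(\zeta p)$, so that $q-s=f-Jh$. By (3.3) and the definition of $Y_k$, we have $\sqrt{N/k}\,\|\Pi_\nu(f-Jh)\|\le CM$. So (P3) gives

$$\|q-s\|\le CM+C(\|q\|+[s])/\sqrt k.$$

By (3.2) and (3.5),

$$\tfrac12\|q\|\le\sqrt N|\zeta|\le C\|q\|_1/\sqrt N\le C\|q-s\|+C[s]/\sqrt N .$$

Since $k\ge k_*$ is large, the term $\|q\|/\sqrt k$ can be absorbed. Using (3.5) again,

$$\sqrt N|\zeta|+\|s\|\le CM+C[s]/\sqrt k\le CM+C\sqrt{M\|s\|}.$$

Hence $\sqrt N|\zeta|$, $\|s\|$ and $[s]/\sqrt k$ are all at most $CM$. Lemma 3.1(d) now gives $Y_k(Jh)=Y_k(f+s-q)\le CM$. Let $h'$ attain this norm. Lemma 3.1(a), applied to $h-h'$, shows that $X_k(\mathcal Ah)\le CM$. Finally, $X_k(\zeta p)\le2\sqrt N|\zeta|$. ∎

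**3.3. The main Theorem.** We first analyze one step. It is essential that $C_0$ below does not depend on $D$.

**Theorem 3.1.** *There are absolute constants $C_0,c$ such that the following holds under (3.2) and on the event above. Let $D\ge1$, $\mu=D^{-2}$, $\Lambda\le cD^{-4}$ and $\|\eta\|\le\lambda$. If $X_k(\xi(z^-))\le D\lambda$, then the step (2.1) satisfies*

$$\sqrt k\,\|z^+-x\|+X_k(\xi(z^+))\le C_0\lambda .$$

*Proof.* We construct a competitor in (2.1). By (3.1), Lemma 3.1(d) and Lemma 3.2, $\ell(x)=f_0+s_0$ with $Y_k(f_0)\le C\lambda$ and $\|s_0\|_\rho\le CD^2\lambda^2$. Given $f_j$, let $h_j\in H$ attain $Y_k(-f_j)$. Use Lemma 3.2 to write $B(\xi^-,\mathcal Ah_j)=f_{j+1}+s_{j+1}$, where

$$Y_k(f_{j+1})\le CD\sqrt\Lambda\,Y_k(f_j)\le\tfrac12Y_k(f_j),\qquad\|s_{j+1}\|_\rho\le CD\lambda\,Y_k(f_j).$$

The sums $h=\sum h_j$ and $s=\sum s_j$ converge, and $\ell(x+h)-s=\sum_j(Jh_j+f_j)$. Since $h\perp x$, the objective at $(x+h,s)$ is at most $k+C\lambda^2$.

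Now put $d=z^+-x$, $\zeta=x^*d$, $r=\ell(z^+)-s^+$ and $Z=\sqrt N|\zeta|+X_k(\mathcal Ad)$. Comparison with the competitor gives

$$k\|d\|^2+\frac Nk\|r\|^2+\mu\|s^+\|_\rho\le2k|\zeta|+C\lambda^2\le2\lambda Z+C\lambda^2.\tag{3.9}$$

By (3.1),

$$Ld=r+s^+ +\eta-B\big(\xi^-,\xi(z^+)-\tfrac12\xi^-\big),$$

and the second argument of $B$ has $X_k$-norm at most $Z+2D\lambda$. Split $B$ by Lemma 3.2 and apply Lemma 3.3, using (3.9) and $Y_k(r)\le\sqrt{N/k}\,\|r\|$. This yields

$$Z\le C\sqrt{\lambda Z}+C\lambda+C\sqrt\Lambda\,D^2(Z+\lambda).$$

For small $c$ it follows that $Z\le C\lambda$. Then (3.9) gives $\sqrt k\|d\|\le C\lambda$. ∎

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there are $k_*$ and $C_\varepsilon$ with the following property. Let $n\ge C_\varepsilon$ and $2n\le m<3n$, let $x$ be a fixed unit vector, and let*

$$|b|^2\ge\log\log R+C_\varepsilon .$$

*Then each of the following holds with probability at least $1-\varepsilon$.*

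*(a) With exact data, the $t$-th iterate in Step 3 of Algorithm 1 satisfies $\|z-x\|\le4^{-2^t}$ for all $t\ge0$.*

*(b) With admissible noise of level $\sigma>0$, the algorithm stopped at a time depending only on $(n,\sigma,\varepsilon)$ satisfies $\|z-x\|\le C_\varepsilon\sqrt\sigma$.*

*Proof.* **The conditions (3.2).** Put $\beta=b^2$. The density of $|u_j|^2$ at $y$ is at most $e^{-(\sqrt y-b)^2}\le1$. Let $y_0=\varepsilon/(8R)$. The expected number of $j$ with $|u_j|^2\le y_0$ is at most $\varepsilon(m-N+1)/8$. So with probability $1-\varepsilon/8$, at least $N$ of the $|u_j|^2$ exceed $y_0$. Splitting the integral at $1/\beta$ and $\beta/4$ gives

$$\mathbb E\,|u_j|^{-2}\mathbf 1_{\{|u_j|^2>y_0\}}\le C/\beta+Ce^{-\beta}\log(1/y_0).$$

We keep the largest $\rho_j$, and $\rho_j\ge|u_j|/2$. So by Markov's inequality, the first condition holds with probability $1-\varepsilon/4$ for

$$\Lambda=C\varepsilon^{-1}\big(\beta^{-1}+e^{-\beta}\log(8R/\varepsilon)\big).$$

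A large enough $C_\varepsilon$ makes $\Lambda$ smaller than any prescribed $c_\varepsilon$.

Let $g_j=a_j^*x$. With probability tending to one as $n\to\infty$, we have $\sum_{j\le m}|g_j|^2\le4N$, and for every unit $\zeta$ at least $3m/4$ indices satisfy $|\operatorname{Re}(\zeta g_j)|\ge1/10$. The latter is the uniform law of large numbers for half-planes. At most $m/3$ rows are discarded, and $|p_j-g_j|\le2|g_j|^2/b$. This gives the other two conditions once $b\ge400$.

Choose $k_*$ so that the event of Section 3.1 fails with probability at most $\varepsilon/4$. By Lemma 6.4, we may also assume $s_{\min}(L)\ge c\varepsilon/\sqrt N$.

**Step 2.** Consider the scales with $k\ge2\sigma N$, for which $\|\eta\|\le\lambda$. At the first scale, $X_k(\xi(0))\le\|p\|+\|\eta\|\le12\lambda/\tau$. Let $D$ be the larger of $12/\tau$ and $4C_0C$, with $C$ from Lemma 3.1(b), and set $\mu=D^{-2}$. By induction, Theorem 3.1 applies at all these scales. After scale $k$ we have

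$$\|z-x\|\le C_0\sqrt{k/N}.\tag{3.10}$$

**Step 3.** Suppose that $k_*\ge2\sigma N$, and let $k=k_*$. By (3.2) and (3.5), both $\|s\|$ and $[s]$ are at most $\sqrt{\Lambda N}\|s\|_\rho$. So Lemmas 3.1(d) and 3.2 give

$$Y_k(B(\xi,\xi'))\le C\sqrt{\Lambda N}\,X_k(\xi)X_k(\xi').$$

If $h$ attains $Y_k(Ld)$, then $\|d-h\|\le\|Ld-Jh\|/s_{\min}(L)\le C_\varepsilon Y_k(Ld)$. With Lemma 3.3, this gives

$$\|d\|+X_k(\mathcal Ad)\le C_\varepsilon Y_k(Ld)\qquad(d\in\mathbb C^n).$$

Put $e(z)=\sqrt N\big(\|z-x\|+X_k(\xi(z))\big)/(4C_0k_*)$. After Step 2, $e(z)\le1/4$. If $e(z^-)\le1/4$ and $\Lambda\le c_\varepsilon$, the last two displays show that $F'(z^-)=L+B(\xi^-,\mathcal A\,\cdot)$ is injective, hence invertible. Applied to the equation $\ell(z^+)=0$ in the form (3.1), they give

$$e(z^+)\le e(z^-)^2+C_\varepsilon N\sigma .$$

For $\sigma=0$ this proves (a).

If $0<N\sigma\le c_\varepsilon$, the bound $e\le1/4$ persists. After $\lceil\log(1/\sigma)\rceil$ Newton steps, $\|z-x\|\le C_\varepsilon\sqrt N\sigma\le C_\varepsilon\sqrt\sigma$. If $N\sigma>c_\varepsilon$, stop Step 2 at the last scale with $k\ge2\sigma N$ and use (3.10). If there is no such scale, then $\sigma\ge\tau/8$ and $z=0$ suffices. This proves (b). ∎

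The proof only needs (2.1) to be solved to within $1/N$ in objective value.

## 4. NECESSITY OF THE REFERENCE ENERGY

In this section $x$ is independent of $A$ and has the Gaussian density $\phi(z)=(n/\pi)^ne^{-n\|z\|^2}$. Then $|\|x\|^2-1|\le N^{-1/4}$ with probability $1-CN^{-1/2}$, so after rescaling Theorem 3.2 covers this signal too. Put $\beta=b^2\ge1$ and $\Phi(z)=(|a_j^*z+b|)_{j\le N}$. For a large absolute constant $K$, assume

$$N^{-1/100}\le\delta\le\exp(-Ke^\beta).\tag{4.1}$$

We show that $\Phi$ sends typical signals into a set of small volume, and that the overlap this forces cannot come from nearby signals.

**4.1. Three Lemmas.** We compare *flat* observations $\operatorname{Re}(a^*x)+\delta g$ with *curved* observations $|a^*x+b|+\delta g$. Each uses a fresh Gaussian vector $a$ and a fresh $g\sim\mathcal N(0,1)$. Adding one observation at a time follows Reeves and Pfister [17]. Using a random number of extra observations to make the posterior covariance small follows Montanari [15].

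Given a collection $\mathcal D$ of observations and their vectors, let $\bar x$ be the posterior mean of $x$, let $\Sigma$ be its real posterior covariance, and put $v=\operatorname{tr}\Sigma$. Let $h_{\rm f}$ and $h_{\rm c}$ be the differential entropies of a new flat and a new curved observation, given its vector and the value of $\mathcal D$. Both lie between $\log\delta$ and $\psi(2v)$, where $\psi(v)=\frac12\log(\pi e(v+2\delta^2))$. Call $\mathcal D$ *regular* if

$$\|\Sigma\|_F\le N^{-1/8}\qquad\text{and}\qquad\mathbb E[(\|x\|^2-1)^2\mid\mathcal D]\le N^{-1/4}.$$

**Lemma 4.1.** *Given $K'$, if $K$ is large enough, every regular $\mathcal D$ satisfies*

$$(1+\delta)h_{\rm c}-h_{\rm f}\le\delta\big(\tfrac12\log\delta-K'\big).$$

*Proof.* Condition on $\mathcal D$. Put $\Delta=x-\bar x$ and $\epsilon=N^{-1/16}$, so that $\sqrt\epsilon\le\delta^3$. Regularity gives $\|\bar x\|^2+v=1+O(\epsilon)$ and $\mathbb E|\bar x^*\Delta|^2\le2\epsilon^2\|\bar x\|^2$. Since $\|\Delta\|^2=\|x\|^2-\|\bar x\|^2-2\operatorname{Re}\bar x^*\Delta$, it also gives $\mathbb E|\|\Delta\|^2-v|\le C\epsilon$. By Lemma 6.1(e),

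$$h_{\rm f}\ge\psi(v)-C\delta .$$

Project $\Delta$ onto the complex orthogonal complement of $\bar x$ and rescale it to norm $\sqrt v$. The result $\Delta'$ satisfies $\mathbb E\|\Delta-\Delta'\|^2\le C\epsilon$. The variable $\chi=a^*\Delta'$ is complex Gaussian of variance $v$, and it is independent of $\omega=a^*\bar x+b$.

Fix $\omega$, rotate it to be real, and put $\vartheta=(\omega+\chi)/|\omega+\chi|$. For a function $f$ of a standard Gaussian vector, the Hermite expansion gives $\operatorname{Var}f\le\frac12(\mathbb E\|\nabla f\|^2+\|\mathbb E\nabla f\|^2)$. Hence

$$\operatorname{Var}|\omega+\chi|\le\frac v4\big(1+|\mathbb E\vartheta|^2\big).$$

Moreover $1-|\mathbb E\vartheta|^2\ge\mathbb E(\operatorname{Im}\vartheta)^2\ge c\min(1,v/|\omega|^2)$. Put $G=\mathbb E\min(1,v/|\omega|^2)$. Then a function of $\omega$ predicts $|a^*x+b|$ with mean square error at most $\frac v2(1-cG)+C\sqrt\epsilon$. The Gaussian upper bound on entropy gives

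$$h_{\rm c}\le\psi(v)-cG\mathbf 1_{\{v\ge\delta^2\}}+C\delta .$$

With $r=v/\delta$, it remains to show that

$$\tfrac12\log(r+2\delta)-c\,\delta^{-1}G\mathbf 1_{\{v\ge\delta^2\}}$$

tends to $-\infty$ uniformly as $K\to\infty$. This is clear for $r\le K^{-1/2}$. Otherwise $v\ge\delta^2$, and there are two cases.

If $v\le\sqrt\delta$, then $\|\bar x\|^2=1+O(\sqrt\delta)$. Since $\beta\sqrt\delta\le1$, the density of $|\omega|^2$ is at least $ce^{-\beta}$ on $[0,1]$. So $G\ge ce^{-\beta}v\log(1/v)\ge cKv$, and the expression is at most $\frac12\log(3r)-cKr$, with $r>K^{-1/2}$.

If $v>\sqrt\delta$, then $G\ge c\sqrt\delta/\beta$. Since $v\le2$ and $\beta\le\log\log(1/\delta)$, the expression is at most $\frac12\log(3/\delta)-c\delta^{-1/2}/\log\log(1/\delta)$. ∎

**Lemma 4.2.** *There is a set $\mathcal V(A)\subset\mathbb R^N$ of volume at most $\pi^ne^{-2\delta N}$ that contains $\Phi(x)$ with probability $1-CN^{-1/2}$.*

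*Proof.* Let $\mathcal H(i,j)$ be the joint entropy of $i$ flat and $j$ curved observations, given their vectors. Changing $i$ or $j$ by one changes it by at most $C\log(1/\delta)$.

Put $k=\lceil\delta N\rceil$ and $M=N-k$. An $M\times N$ standard Gaussian matrix $\Gamma$ has $\mathbb E\det\Gamma\Gamma^\top=N!/k!$ and $\mathbb E\operatorname{tr}(\Gamma\Gamma^\top)^{-1}=M/(k-1)$. By concavity of $\log\det$ and Stirling's formula,

$$\begin{aligned}\mathcal H(M,0)&=\tfrac12\mathbb E\log\det\Big(\frac{\pi e}N\Gamma\Gamma^\top+2\pi e\delta^2I\Big)\\&\le n\log\pi+\tfrac12\delta N\log(1/\delta)+C\delta N.\end{aligned}\tag{4.2}$$

Choose $\iota$ uniformly from $\{0,\dots,\lfloor\sqrt N\rfloor\}$ and start at $(M+\iota,0)$. Make $M$ moves. Each replaces a flat observation by a curved one and, with probability $\delta$, adds a second curved one. The expected initial and final entropies differ from $\mathcal H(M,0)$ and $\mathcal H(0,N)$ by at most $C(\sqrt N+\delta^2N)\log(1/\delta)\le C\delta N$. Conditioning reduces entropy, so each move increases the expected entropy by at most $\mathbb E[(1+\delta)h_{\rm c}-h_{\rm f}]$. Here $\mathcal D$ consists of the observations that the move leaves untouched.

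This $\mathcal D$ is usually regular. Indeed, let $o$ be a new flat observation minus its posterior mean. Estimating $x-\bar x$ by $o\,\Sigma a/(2+2v)$ lowers the mean square error by at least $\|\Sigma\|_F^2/(4+4v)$. The total decrease over all values of $\iota$ is at most $1$. Hence $\mathbb E[\|\Sigma\|_F^2/(1+v)]\le CN^{-1/2}$. The second regularity condition fails with probability at most $CN^{-3/4}$, and it implies $v\le2$. So $\mathcal D$ is irregular with probability at most $CN^{-1/4}$. By Cauchy–Schwarz, this event contributes at most $C\delta$ per move.

Summing Lemma 4.1 over the moves cancels the term $\frac12\delta N\log(1/\delta)$ in (4.2), up to $C\delta N$. For large $K'$ we get

$$\mathcal H(0,N)\le n\log\pi-3\delta N .$$

Now let $q_A$ be the density of the vector $o=\Phi(x)+\delta g$ given $A$, and let $\langle\cdot\rangle$ average $z$ over the posterior. The gradient of $\log q_A$ at $o$ is $-\delta^{-2}\langle o-\Phi(z)\rangle$. The total gradient of $\log q_A(o)$ in $a_j$ has norm at most $\delta^{-2}\langle|o_j-\Phi_j(z)|(\|x\|+\|z\|)\rangle$. The vector $(o-\Phi(z))/\delta$ is standard Gaussian and independent of $A$, and $\Phi$ is $\|A\|$-Lipschitz. So the Gaussian Poincaré inequality in $(A,\sqrt Nx,g)$ gives $\operatorname{Var}\log q_A(o)\le CN/\delta^2$.

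By Chebyshev's inequality, $o$ lies in $\{q_A\ge\pi^{-n}e^{2\delta N}\}$ with probability $1-CN^{-1/2}$. This set has volume at most $\pi^ne^{-2\delta N}$. Fix a value of $g$ for which the same probability bound holds, and translate the set by $-\delta g$. ∎

**Lemma 4.3.** *Let $r=c\delta$ with $c$ small. With probability $1-CN^{-1/2}$,*

$$Z(x):=\sum_z\frac{\phi(z)}{|\det\Phi'(z)|}\le\pi^{-n}e^{\delta N},$$

*where the sum is over the nonsingular solutions of $\Phi(z)=\Phi(x)$ with $\|z-x\|\le2r$.*

*Proof.* Fix $x$ with $|\|x\|^2-1|\le N^{-1/4}$. On the ball in question,

$$\phi(z)\le\big(n/(\pi e)\big)^n\exp(CN^{3/4}+CrN).\tag{4.3}$$

Define $\mathcal A,L,p,H$ as in Section 3.1, so that $\Phi'(x)=L$. Except with probability $Ce^{-cN}$, each of the discs of radius $1/1000$ around $1/10$ and $\mathrm i/10$ contains $cN$ of the numbers $a_j^*x$. Since $b\ge1$, for every $\zeta$ there are then $cN$ rows with

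$$|p_j|\le1,\qquad|u_j|\ge\tfrac12,\qquad|\operatorname{Re}(\zeta p_j)|\ge|\zeta|/25 .\tag{4.4}$$

Thus Lemma 6.4 applies. With probability $1-CN^{-1/2}$ we have $s_{\min}(L)\ge1/N$, $\min_j|u_j|\ge1/N$, $\|\mathcal A\|\le C\sqrt N$ and $|\det L|\ge(n/e)^ne^{-\sqrt N}$. The last bound and (4.3) control the term $z=x$.

Let $d=\zeta x+h$, with $h\in H$, and suppose $z=x+d$ is a solution in the ball with $\|h\|\le N^{-5}$. Then $\xi=\mathcal Ad$ satisfies $2|u_j|\operatorname{Re}\xi_j=-|\xi_j|^2$. A row satisfying (4.4) gives $|\zeta|/25\le2|\zeta|^2+C\sqrt N\|h\|$, so $\|d\|\le CN^{-9/2}$. But

$$\|d\|/N\le\|Ld\|\le N\|\xi\|^2\le CN^2\|d\|^2,$$

which forces $d=0$.

The other solutions lie in $O=\{z:\|z-x\|<3r,\ \|h\|>N^{-5}\}$. We bound their contribution by the Kac–Rice argument. By the inverse function theorem,

$$\sum_{z\in O}\frac1{|\det\Phi'(z)|}\le\liminf_{t\to0}\ (2t)^{-N}\operatorname{vol}\{z\in O:\|\Phi(z)-\Phi(x)\|_\infty\le t\}.$$

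Given $u$, the variables $a_j^*z+b$ are independent complex Gaussians of variance $\|h\|^2$. By Fatou's lemma, Lemma 6.5 and $\mathbb E|u_j|^{-1}\le C$, the expectation of the sum is at most

$$C\pi^{-n}e^{CrN}\int_{h\in H,\ \|h\|>N^{-5}}\|h\|^{-N}dh\le\pi^{-n}e^{CrN}N^{C}(\pi e/n)^n .$$

Markov's inequality and (4.3) give $Z(x)\le\pi^{-n}\exp(CN^{3/4}+CrN)$ with the stated probability. By (4.1) and the choice of $r$, this suffices. ∎

**4.2. The converse Theorem.**

**Theorem 4.1.** *Let $x$ be Gaussian, let $|b|\ge1$, and assume (4.1). Suppose that a procedure, given $A$ and $2n$ exact amplitudes $\Phi(x)$, outputs at most $e^{\delta n}$ points. Then one of them lies within $c\delta$ of $x$ with probability at most $Cn^{-1/2}$.*

*Proof.* Call $x$ good if $\Phi'(x)$ is nonsingular and the conclusions of Lemmas 4.2 and 4.3 hold. Fix $A$ and one entry $\hat x(\cdot)$ of the list. By the area formula, the probability that $x$ is good and within $r$ of $\hat x(\Phi(x))$ is

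$$\int_{\mathcal V(A)}\ \sum_{\substack{z\text{ good},\ \Phi(z)=\rho\\ \|z-\hat x(\rho)\|\le r}}\frac{\phi(z)}{|\det\Phi'(z)|}\,d\rho .$$

A nonempty sum is at most $Z(z)$ for any of its points $z$. So the integral is at most $e^{-\delta N}$. Summing over the list gives at most $e^{-\delta n}$, and $x$ fails to be good with probability at most $Cn^{-1/2}$. ∎

**Theorem 4.2.** *Let $x$ be Gaussian, let $2n\le m<3n$, and let $1\le|b|^2\le\log\log R-C$. Give an estimator $\hat x$ the matrix $A$, the first $2n$ amplitudes exactly, and the remaining amplitudes rounded up to multiples of $\sigma=e^{-\sqrt R}$. Then*

$$\mathbb P\big(\|\hat x-x\|\le cR^{-1/200}\big)\le CR^{-1/2}.$$

*Proof.* The value $\delta=R^{-1/200}$ satisfies (4.1). If $m=2n$, apply Theorem 4.1 directly. Otherwise put $k=m-2n\le3n/R$. With probability $1-1/R$, the $k$ remaining amplitudes sum to at most $kR(b+1)$. On this event their rounded values have at most $(CR^2/\sigma)^k\le e^{\delta n}$ possibilities. Condition on the remaining vectors $a_j$, run the estimator on every possibility, and apply Theorem 4.1 to the resulting list. ∎

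Rounding the first $2n$ amplitudes as well only removes information. So below the threshold, no estimator has a Hölder bound like that of Theorem 3.2(b) with constants independent of $R$.

## 5. CONCLUSIONS

For Gaussian measurements and $2n\le m<3n$, stable affine phase retrieval becomes possible at reference energy $\log\log R+O(1)$, and a regularized Newton method started from zero attains this threshold. Both bounds come from the logarithmic divergence of the mean inverse intensity. The additive constant, and the corresponding threshold for coded diffraction patterns, remain open.

## 6. APPENDIX

**Lemma 6.1** (Known results). *Let $g$ be a standard Gaussian vector, $w(T)=\mathbb E\sup_{f\in T}\langle g,f\rangle$, and $\Gamma$ an $N\times N$ standard Gaussian matrix.*

*(a) [18] For $j\le N/2$, the $j$-th smallest singular value of $\Gamma$ lies in $[cj/\sqrt N,Cj/\sqrt N]$ with probability $1-Ce^{-cj^2}$.*

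*(b) [6] $\mathbb P(s_{\min}(\Gamma)\le t/\sqrt N)\le Ct$.*

*(c) [19] Every bounded $T\subset\mathbb R^N$ has subsets $T_j$ with $|T_j|\le2^{2^j}$ and $\sup_{f\in T}\sum_j2^{j/2}\operatorname{dist}(f,T_j)\le Cw(T)$.*

*(d) [9] If $T$ lies in the unit sphere and $\Gamma_k$ is a $k\times N$ standard Gaussian matrix, then $\inf_{f\in T}\|\Gamma_kf\|\ge\sqrt{k-1}-w(T)-t$ with probability $1-e^{-t^2/2}$.*

*(e) [16, Theorem 10] Let $\Delta$ be centered with covariance $\Sigma$ and $v=\operatorname{tr}\Sigma$. Let $a\sim\mathcal N(0,I/2)$ and $g_1\sim\mathcal N(0,1)$ be independent of each other and of $\Delta$. The entropy of $\langle a,\Delta\rangle+\delta g_1$ given $a$ is at least*
$$\psi(v)-\delta^{-2}\,\mathbb E\big|\|\Delta\|^2-v\big|-\delta^{-1}\|\Sigma\|_F^{1/2}.$$

**Lemma 6.2.** *Let $\tau$ be small. With probability $1-Ce^{-ck_*}$, (3.3) and (3.4) hold, and every $w$ in a home of index $i$ satisfies*

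$$\|Jw\|\le C\sqrt{k_i}\,\|w\|,\qquad\|v(w)-\Omega w\|\le C\sqrt{k_i/N}\,\|w\|.\tag{6.1}$$

*The constants do not depend on $\tau$.*

*Proof.* The first line of (3.3) is the standard bound for a $2n\times(n-1)$ complex Gaussian matrix. The second follows from Lemma 6.1(a) and interlacing.

For a fixed unit vector $h$, the vector $\Omega h$ is uniform on the unit sphere of $h^\perp$. A net argument therefore gives $\|P_{S_i}\Omega P_{S_i}\|\le\omega:=C\sqrt{k_i/N}$, except with probability $e^{-k_i}$. We take $\tau$ so small that $\omega\le1/6$.

Let $h\in S_i\ominus S_{i-1}$ be a unit vector and $w=P_{W_i}h$. Write $h-w=g+\Omega g'$ with $g,g'\in S_{i-1}$. Both $w$ and $\Omega w$ are orthogonal to $S_{i-1}$. So, with $P=P_{S_{i-1}}$,

$$g=-P\Omega g',\qquad g'=P\Omega g-P\Omega h .$$

Hence $\|g'\|\le2\omega$, $\|g\|\le2\omega^2$ and $\|h-w\|\le3\omega$. Every vector of $W_i$ is a multiple of such a $w$. This gives $\|JP_{W_i}\|\le C\omega\sqrt N$ and $\|P_{W_i}\Omega P_{W_i}\|\le C\omega$, which is (6.1) for $W_i$. For $S_i$, (6.1) follows from (3.3). Finally,

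$$\mathcal Ah-\mathrm iJv(w)=Jh+\mathrm iJ\Omega g-\mathrm iJg'+\mathrm iJP_{W_i}\Omega w,$$

and each term has norm at most $C\omega^2\sqrt N$. This is (3.4). ∎

**Lemma 6.3.** *For a small absolute constant $\tau$, (P1)–(P3) hold with probability $1-Ce^{-ck_*}$.*

*Proof.* **Independence.** Consider the orthonormal pair $(w_\alpha,w'')$ of a product. We claim that $(|J|,v(w_\alpha),v(w''))$ is independent of $U$.

Vectors in a home $S_\nu$ depend only on $|J|$. In each home $W_i$ that occurs, choose a reference orthonormal pair by a rule depending only on $W_i$. Let $O_i$ be an $\mathcal F_{i-1}$-measurable orthogonal map that fixes $W_i^\perp$ pointwise and sends the first one or two reference vectors to the given vectors in $W_i$.

Given $\mathcal F_{i-1}$, the restriction of $\Omega$ to $E_{i-1}^\perp$ is a uniformly random complex structure. So replacing $\Omega$ by $O_i^\top\Omega O_i$ preserves the law of $(U,|J|,\Omega)$. It does not change $\Omega$ on $E_{i-1}$. It also changes no $E_j$: for $j\ge i$, $E_j$ is the smallest invariant subspace containing $S_j$, and both the old and the new $E_j$ contain $W_i$.

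Make this replacement first for the larger index and then for the smaller one, and call the result $\tilde\Omega$. Then $v(w_\alpha)$ and $v(w'')$ equal the values of $v$ computed from $\tilde\Omega$, at the reference vectors or at the unchanged vectors of $S_\nu$. Indeed, $v$ discards the component that $O_i$ moves, and the map belonging to the other home acts trivially on the vector concerned. So these vectors are functions of $(|J|,\tilde\Omega)$, which proves the claim.

**Counting.** Let $n_i$ be the number of atoms with $i_\alpha\le i$. There are at most $n_l^2+4^{k_l}$ sources of level $l$. Since $k_i=4k_{i-1}$, induction gives $n_i\le e^{3k_i}$. So at most $2e^{6k_l}$ atoms have indices $(l,i)$, and $\sum_\alpha e^{-8\kappa_\alpha}\le C$. It therefore suffices to bound, on the event of Lemma 6.2, the failure probability of each instance of (P1) by $Ce^{-20\kappa}$, and of each instance of (P2) by $Ce^{-20(\kappa+k_i)}$.

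**(P1).** By the claim, $t$ has a uniformly distributed direction, and $\|t\|\le C\sqrt N$. So, except with probability $e^{-20N}$, we have $|t_j|\le C|g_j|$ for a standard Gaussian vector $g$. The numbers $b_j=\kappa/(\Lambda N\rho_j^2)$ sum to at most $\kappa$, and

$$\mathbb E\exp\Big(\tfrac14\sum_j\min(g_j^2,b_jg_j^4)\Big)\le\prod_j(1+Cb_j)\le e^{C\kappa}.$$

Thus $\sum_j\min(t_j^2,b_jt_j^4)\le C\kappa$ with the required probability. This sum equals $\|t-\bar t\|^2+\sum_jb_j\bar t_j^4$.

**(P2).** A link is deterministic and the range of $\Pi_i$ is uniformly random, so concentration on the sphere gives the bound.

For a product, it suffices to treat $f=B(\bar t,\bar t)$ and $f=B(\bar t,\bar t'')$. By (P1), $\|f\|\le C\sqrt{\Lambda N}$. Condition on $|J|$, on $v(w_\alpha),v(w'')$, and on their images under $J$. This fixes $f$. Write $f=f_\parallel+f_\perp$ relative to the span of the two images. By the claim, $U^\top f_\perp$ is uniform on a sphere in a subspace of codimension at most two. Concentration again gives the bound for $\Pi_if_\perp$.

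Next, $f_\parallel=Jv$ with $v=c_1v(w_\alpha)+c_2v(w'')$. Put $w=c_1w_\alpha+c_2w''$. By (3.3) and (6.1),

$$\|Jv\|\ge\|\mathcal Aw\|-\|Jw\|-\|J(v-\Omega w)\|\ge(c-C\sqrt\tau)\sqrt N\|w\|\ge c'\sqrt N\|v\|$$

for small $\tau$. Hence $\|\Pi_if_\parallel\|=\|JP_{S_i}v\|\le C(k_i/N)\|f\|$.

**(P3).** Let $T$ be the set of unit vectors in $(\sqrt{k_i}/16)\mathcal T$, so that $w(T)\le\sqrt{k_i}/4$. Realize the range of $\Pi_i$ as the row space of a Gaussian matrix. Lemma 6.1(d) and the bound $C\sqrt N$ on the norm of this matrix give $\|\Pi_if\|\ge c\sqrt{k_i/N}$ on $T$, except with probability $Ce^{-ck_i}$. Now either $\|q-s\|\le16(\|q\|+[s])/\sqrt{k_i}$, or $(q-s)/\|q-s\|$ lies in $T$. ∎

**Lemma 6.4.** *Let $P$ be a fixed $N\times2$ matrix with $s_{\min}(P)\ge c\sqrt N$. Let $J$ be $N\times(N-2)$ with independent $\mathcal N(0,1/2)$ entries, and put $L=[P\ J]$. Then*

$$\mathbb P\big(s_{\min}(L)\le t/\sqrt N\big)\le Ct+Ce^{-cN},\qquad\mathbb P\big(|\det L|<(n/e)^ne^{-\sqrt N}\big)\le CN^{-1/2}.$$

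*Proof.* Let $\Gamma$ be an independent $N\times2$ matrix with the same entry law as $J$. By rotation invariance, the singular values of $L$ have the law of those of $[\Gamma(\Gamma^\top\Gamma)^{-1/2}(P^\top P)^{1/2}\ \ J]$. When $\|\Gamma\|\le2\sqrt N$, the least of these is at least $c\,s_{\min}([\Gamma\ J])$. Lemma 6.1(b) gives the first bound.

Next, $|\det L|$ is $(\det P^\top P)^{1/2}$ times the absolute determinant of a square matrix of order $N-2$ with independent $\mathcal N(0,1/2)$ entries. The latter is distributed as $\prod_{j\le N-2}(\chi_j/\sqrt2)$ with independent chi variables. Its logarithm has mean $n\log(n/e)+O(\log N)$ and variance $O(\log N)$. Chebyshev's inequality gives the second bound. ∎

**Lemma 6.5.** *Let $\chi$ be a centered complex Gaussian of variance $v$, and let $\omega\in\mathbb C$. The density of $|\omega+\chi|$ at $\rho$ is at most $(\pi v)^{-1/2}(1+C\sqrt v/\rho)$.*

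*Proof.* We may take $v=1$ and $\omega\ge0$. The density is $2\rho e^{-\rho^2-\omega^2}I_0(2\rho\omega)$, and the Bessel function satisfies $I_0(s)\le e^s\min\{1,(1+C/s)/\sqrt{2\pi s}\}$. If $\rho\le1$ or $\omega\le\rho/2$, the first bound shows that the density is at most $C/\rho$. Otherwise the second bounds it by

$$\pi^{-1/2}\big(1+|\rho-\omega|/\rho\big)e^{-(\rho-\omega)^2}(1+C/\rho^2)\le\pi^{-1/2}(1+C/\rho).\qquad∎$$

## REFERENCES

[1] A. B. Bakushinskii. The problem of the convergence of the iteratively regularized Gauss–Newton method. *Comput. Math. Math. Phys.*, 32, 1992.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA*, 116, 2019.

[3] D. A. Barmherzig, J. Sun, P.-N. Li, T. J. Lane, and E. J. Candès. Holographic phase retrieval and reference design. *Inverse Problems*, 35, 2019.

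[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

[5] Y. Chen and E. J. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. arXiv:1505.05114.

[6] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9, 1988.

[7] B. Gao. The Newton method for affine phase retrieval. Also titled *Affine phase retrieval via second-order methods*, arXiv:2201.11001.

[8] B. Gao, Q. Sun, Y. Wang, and Z. Xu. Phase retrieval from the magnitudes of affine linear measurements. *Adv. in Appl. Math.*, 93, 2018.

[9] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[10] M. Gubinelli, P. Imkeller, and N. Perkowski. Paracontrolled distributions and singular PDEs. *Forum Math. Pi*, 3, 2015.

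[11] T. Hohage and F. Werner. Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data. arXiv:1105.2690.

[12] M. Huang and Z. Xu. Strong convexity of affine phase retrieval. arXiv:2204.09412.

[13] A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborová. Phase retrieval in high dimensions: Statistical and computational phase transitions. arXiv:2006.05228.

[14] S. Maretzke, M. Bartels, M. Krenkel, T. Salditt, and T. Hohage. Regularized Newton methods for X-ray phase contrast and general imaging problems. arXiv:1512.06424.

[15] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

[16] G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

[17] G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 65, 2019.

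[18] S. J. Szarek. Condition numbers of random matrices. *J. Complexity*, 7, 1991.

[19] M. Talagrand. *The Generic Chaining*. Springer, 2005.
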